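# Minimax Sparse Temporal-Difference Learning with Path-Following Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops a mirror-descent temporal-difference method that is statistically optimal for sparse value functions while using time per transition and memory linear in the number $d$ of features. The method reads one Markov trajectory of length $N$ and selects its own regularization and step sizes. It satisfies an oracle inequality in the stationary norm, in which the approximation factor $1/(1-\gamma)$ of earlier sparse methods is reduced to $1/\sqrt{1-\gamma^2}$ for TD(0) and to $1+o(1)$ for TD(1). For $k$ relevant, well-conditioned features, the leading squared estimation error is of order $\sigma^2k\log(ed/k)/((1-\gamma)^2N)$, where $\sigma^2$ is the variance of the TD error. This term does not involve the mixing time, and it is matched by a minimax lower bound. The analysis extends to sparse Q-learning under a contraction condition that always holds for optimal stopping.

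*Temporal-difference* (TD) learning estimates the value function $V$ of a policy from observed transitions. With a large basis $\Phi$, a useful method must exploit sparsity and avoid matrix computations. Mahadevan and Liu [ML12] proposed combining TD with *mirror descent* for this purpose, at a cost of $O(d)$ per transition. Their Theorem 1 has the form

$$\|V-\hat V\|\le\frac1{1-\gamma}\Big(\|V-\Pi V\|+\|\Pi V-\Phi w^*\|+\text{solver error}\Big),\tag{1}$$

where $\Pi$ projects onto the span of $\Phi$, and $\Phi w^*$ is an $l_1$-regularized projection of $\Pi V$. At a fixed step size, the solver error does not tend to zero with $N$. The strongest on-policy guarantee we know for sparse TD concerns the batch method Lasso-TD [GLMH11]. It has the same factor $1/(1-\gamma)$ and measures error only on the sampled states. For bounded rewards, its squared estimation error is of order $k\log d/((1-\gamma)^4N)$.

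We improve both bounds with a new algorithm that keeps the $O(d)$ cost. In its TD(1) form it satisfies, with probability $1-\delta$ and for $k$-sparse $u$,

$$\|V-\hat V\|^2\le\big(1+\tilde O(N^{-1})\big)\|V-\Phi u\|^2+C\,\frac{\sigma^2k\log(ed/(k\delta))}{\kappa(1-\gamma)^2N}+\tilde O(N^{-2}).$$

Here $\kappa$ is a compatibility constant, and Corollary 1 gives the lower-order terms explicitly. Up to logarithms, the required sample size is linear in $k$. The algorithm is not told $k$, $\kappa$, $\sigma$ or the size of $u$, although it needs an upper bound on the mixing time. A slower rate holds with no compatibility condition.

## 1 Technical Background

### 1.1 Reinforcement Learning

A fixed policy induces a finite Markov reward process, in which $(r_t,s_{t+1})$ is drawn from a law depending only on $s_t$. The initial state is arbitrary. We assume $|r_t|\le1$, and features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|_\infty\le1$. The transition matrix $P$ has stationary distribution $\mu$, and $\tau$ is a positive integer with

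$$\max_s\|P^\tau(s,\cdot)-\mu\|_{TV}\le1/4.$$

The norm $\|\cdot\|$ is that of $L_2(\mu)$. The letter $C$ denotes universal constants that may change between occurrences.

For $0\le\gamma<1$, let $V(s)=\mathbb E[\sum_t\gamma^tr_t\mid s_0=s]$, and write $f_w=\Phi w-V$. The TD error of a function $U$ and the noise level are

$$\Delta_t(U)=r_t+\gamma U(s_{t+1})-U(s_t),\qquad\sigma^2=\mathbb E_\mu\Delta_0(V)^2.$$

The $\Delta_t(V)$ are martingale differences, and their discounted sum is the return minus $V(s_0)$. Hence $\sigma^2/(1-\gamma^2)\le(1-\gamma)^{-2}$, so $\sigma^2\le2/(1-\gamma)$.

Fix $\lambda\in[0,1]$ and $\delta\in(0,1/2]$, and set

$$H=\frac1{1-\gamma\lambda},\quad L=\Big\lceil\log\frac{10dN}\delta\Big\rceil,\quad m=2L\lceil\tau+H\rceil,\quad n=\Big\lfloor\frac N{3m}\Big\rfloor.$$

The trajectory is divided into $n$ *blocks*. Each block discards $m$ transitions and keeps the next $2m$, whose states we relabel $s_0,\dots,s_{2m}$. For $0\le t<m$, the truncated $\lambda$-return is

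$$Y_t(U)=U(s_t)+\sum_{i=t}^{2m-1}(\gamma\lambda)^{i-t}\Delta_i(U).$$

The TD direction of the block is

$$g(U)=\frac1m\sum_{t<m}\phi(s_t)\big(U(s_t)-Y_t(U)\big)=-\frac1m\sum_{i<2m}\Delta_i(U)e_i,\tag{2}$$

with eligibility trace $e_i=\gamma\lambda e_{i-1}+\mathbf 1\{i<m\}\phi(s_i)$ and $e_{-1}=0$. We abbreviate $g(\Phi w)$ to $g(w)$, and let $F(w)$ be its mean when $s_0\sim\mu$. Finally, put

$$\rho=1-(1-\gamma)H\big(1-(\gamma\lambda)^m\big),\qquad\chi=1-\rho^2.$$

Thus $\rho=\gamma$ for $\lambda=0$, and $\rho=\gamma^m\le N^{-2}$ for $\lambda=1$. In all cases $\chi\ge(1-\gamma)H/2$.

### 1.2 Sparse Regularization

Let $|w|_{(1)}\ge\dots\ge|w|_{(d)}$ be the sorted magnitudes of $w$. Our penalty is the sorted $l_1$ norm [BBS+15]

$$\Omega(w)=\sum_ja_j|w|_{(j)},\qquad a_1\ge\dots\ge a_d>0,\qquad\log\frac{ed}{j\delta}\le a_j^2\le L.$$

Equal weights give the ordinary $l_1$ penalty. We call $a_j^2=\log(ed/(j\delta))$ the *minimal weights*. Note that $\Omega(w)\ge\|w\|_1$, and that every subgradient $z$ of $\Omega$ has $\|z\|_\infty\le a_1\le\sqrt L$.

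**Definition 1:** A pair $K\ge1$, $b\ge0$ is *admissible* for $u\in\mathbb R^d$ if, for all $w$,

$$\Omega(u)-\Omega(w)+\tfrac12\Omega(w-u)\le\sqrt K\,\|\Phi(w-u)\|+b.\tag{3}$$

**Definition 2:** Let $\mathrm{head}(x)=\sum_{j\le k}a_j|x|_{(j)}$ and $\mathrm{tail}(x)=\Omega(x)-\mathrm{head}(x)$. A number $\kappa\in(0,1]$ is a *compatibility constant of order $k$* if

$$\kappa\,\mathrm{head}(x)^2\le\|\Phi x\|^2\sum_{j\le k}a_j^2\quad\text{whenever}\quad\mathrm{tail}(x)\le3\,\mathrm{head}(x).$$

With equal weights, this is the usual compatibility condition for the Lasso. By Cauchy–Schwarz, it holds for any weights if $\mathbb E_\mu\phi\phi^T\succeq\kappa I$. The second part of the next lemma follows an argument in [BLT18].

**Lemma 1** The pair $(1,2\Omega(u))$ is admissible for every $u$. If $u$ is $k$-sparse and $\kappa$ is a compatibility constant of order $k$, then $(K,0)$ is admissible with $K=\frac9{4\kappa}\sum_{j\le k}a_j^2$.

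**Proof:** The first claim follows from the triangle inequality. For the second, let $x=w-u$. Take a set of $k$ coordinates containing the support of $u$, and list them in decreasing order of $|u_i|$. Then list the remaining coordinates in decreasing order of $|x_i|$. Call the resulting order $i_1,\dots,i_d$. Since $\Omega(w)\ge\sum_ja_j|w_{i_j}|$,

$$\Omega(u)-\Omega(w)\le\sum_{j\le k}a_j|x_{i_j}|-\sum_{j>k}a_j|x_{i_j}|\le\mathrm{head}(x)-\mathrm{tail}(x).$$

The left side of (3) is therefore at most $\frac32\mathrm{head}(x)-\frac12\mathrm{tail}(x)$. Either this is negative or Definition 2 applies. ∎

### 1.3 Mirror Descent

We use the entropic link function on the unit $l_1$ ball [KW97], given by

$$\psi^*(\theta)=\log\sum_i\cosh\theta_i,\qquad\nabla\psi^*(\theta)_j=\frac{\sinh\theta_j}{\sum_i\cosh\theta_i}.$$

Given vectors $q_t$, let $\theta_1=0$, $x_t=\nabla\psi^*(\theta_t)$ and $\theta_{t+1}=\theta_t-\alpha q_t$. Hoeffding's lemma gives

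$$\psi^*(\theta_{t+1})\le\psi^*(\theta_t)-\alpha\langle q_t,x_t\rangle+\tfrac12\alpha^2\|q_t\|_\infty^2.$$

Also $\psi^*(0)=\log d$ and $\psi^*(\theta)\ge\|\theta\|_\infty-\log2$. Writing $\mathrm{avg}$ for the average over $t=1,\dots,T$, we obtain the standard regret bound

$$\mathrm{avg}\,\langle q_t,x_t\rangle+\|\mathrm{avg}\,q_t\|_\infty\le\frac{\log2d}{\alpha T}+\frac\alpha2\,\mathrm{avg}\,\|q_t\|_\infty^2.\tag{4}$$

## 2 Proposed Framework: Path-Following Mirror Descent TD

The method follows the regularized TD fixed point as the penalty level $\beta$ is repeatedly halved. Observable tests decide when each level is finished, so the data determine the final level. Throughout, $\zeta=2^{-10}$, and each block is used only once.

### 2.1 Recentered Mirror Descent TD

Algorithm 1 works in the $l_1$ ball of radius $M$ around a center $c$, given an estimate $\hat F$ of $F(c)$. One execution of lines 2–4 is a *sweep*.

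**Algorithm 1** Recentered Mirror Descent TD($\lambda$), with input $(c,\hat F,\beta,M)$

1. Set $\alpha=1/(2\|\hat F\|_\infty+2\beta a_1+4M)$.
2. Set $\theta_1=0$, and request $T=\lceil L/(\zeta\beta\alpha)\rceil$ blocks.
3. For $t=1,\dots,T$, set $x_t=\nabla\psi^*(\theta_t)$ and $w_t=c+Mx_t$, and choose $z_t\in\partial\Omega(w_t)$. With $g$ computed on the next block, set
$$q_t=\hat F+g(w_t)-g(c)+\beta z_t,\qquad\theta_{t+1}=\theta_t-\alpha q_t.$$
4. Set $\bar w=\mathrm{avg}\,w_t$, $\ \Gamma=\|\mathrm{avg}\,q_t\|_\infty$ and $W=\mathrm{avg}\,\|q_t\|_\infty^2$.
5. If $\alpha W\le\zeta\beta$, return $(\bar w,\Gamma)$. Otherwise halve $\alpha$ and go to line 2.

### 2.2 Following the Regularization Path

**Algorithm 2** Path-Following Mirror Descent TD($\lambda$)

Let $c_0=0$ and $\beta_j=2^{1-j}H$. Stage $j=1,2,\dots$ proceeds as follows.

1. Set $c=c_{j-1}$, $\beta=\beta_j$ and $G=2H+2\|c\|_1$.
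2. *Pilot.* Request $\lceil n/(8L)\rceil$ blocks, and let $\hat v_i$ be the average of $g_i(c)^2$ over them. Set $\bar\nu^2=2\max_i\hat v_i+24G^2L^2/n$.
3. *Anchor.* Request $n'=\lceil16\bar\nu\sqrt n/\beta\rceil$ blocks, and let $\hat F$ be the average of $g(c)$ over them.
4. Call Algorithm 1 with $M=\beta,2\beta,4\beta,\dots$ until its output $(\bar w,\Gamma)$ has $\Gamma\le16\zeta\beta$.
5. If $M=\beta$, set $c_j=\bar w$. Otherwise let $(\bar w',\Gamma')$ be the output at radius $M/2$, and set
$$\omega=\frac{16\zeta\beta}{\Gamma'}<1,\qquad c_j=\frac{\bar w+\omega\bar w'}{1+\omega}.$$

Stop when a request exceeds the number of unused blocks. If $J$ stages were completed, return $\hat V=\Phi\hat w$, where

$$\hat w=\sum_{j=0}^J\pi_jc_j,\qquad\pi_j=8^j\Big/\sum_{i=0}^J8^i.$$

Line 5 removes the need to know the right radius. A call that fails the test in line 4 has negative regret against its center, and this offsets the regret of the call that passes.

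By (2), each transition costs $O(d)$ operations. A subgradient of $\Omega$ needs one sort per block, which is $O(d)$ per transition when amortized because $m\ge\log d$. All averages are running sums, so the memory is $O(d)$ numbers.

## 3 Convergence Analysis

**Theorem 1** Let $\Lambda=mL^3/\chi^2$. With probability at least $1-\delta$, the following holds simultaneously for all $u\in\mathbb R^d$ and all pairs $(K,b)$ admissible for $u$ with $N\ge C\Lambda K$:

$$\|V-\hat V\|\le\sqrt{A^2+CK\varepsilon^2+Cb\varepsilon}+C\rho\sqrt K\,\varepsilon,\tag{5}$$

where

$$A=\frac{\|V-\Phi u\|}{\sqrt{1-\rho^2}},\qquad\varepsilon=\frac\sigma{(1-\gamma)\sqrt N}+A\sqrt{\frac\Lambda N}+\big(H+\|u\|_1+b\big)\frac\Lambda N.$$

To compare this with (1), take $u=w^*$ and the pair $(1,2\Omega(w^*))$, which needs no compatibility condition. Then

$$A^2=\frac{\|V-\Pi V\|^2+\|\Pi V-\Phi w^*\|^2}{1-\rho^2},$$

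and every other term of (5) tends to zero with $N$. The second pair of Lemma 1 gives the fast rate.

**Corollary 1** Take $\lambda=1$ and the minimal weights, so that $\Lambda\le C(\tau+\frac1{1-\gamma})L^4$. Let $\kappa$ be a compatibility constant of order $k$, and let $K=\frac{9k}{4\kappa}\log\frac{e^2d}{k\delta}$. If $N\ge C\Lambda K$, then on the event of Theorem 1, every $k$-sparse $u$ satisfies

$$\|V-\hat V\|^2\le\Big(1+\frac{CK\Lambda}N\Big)\|V-\Phi u\|^2+\frac{CK\sigma^2}{(1-\gamma)^2N}+\frac{CK\Lambda^2(H+\|u\|_1)^2}{N^2}.\tag{6}$$

**Proof:** Since $k!\ge(k/e)^k$, we have $\sum_{j\le k}a_j^2\le k\log(e^2d/(k\delta))$, so $(K,0)$ is admissible. Square (5), using $(\sqrt x+\rho y)^2\le(1+\rho)(x+\rho y^2)$ and $\rho\le N^{-2}$. ∎

To prove Theorem 1, we first collect properties of the TD direction and define a good event. On that event, we show that every completed stage is accurate and that enough stages are completed.

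### 3.1 Properties of the TD Direction

**Lemma 2** For a block with $s_0\sim\mu$:

- **(P1)** $|Y_t(0)|\le2H$ and $|Y_t(U)-Y_t(U')|\le\|U-U'\|_\infty$.
- **(P2)** $\mathbb E(Y_t(\Phi w)-Y_t(V))^2\le\rho^2\|f_w\|^2$.
- **(P3)** $\mathbb Eg(V)=0$, and $\mathbb Eg_i(V)^2\le2\sigma^2H^2/m$ for every coordinate $i$.

**Proof:** With $l=2m-t$, rearranging gives

$$Y_t(U)=\sum_{i<l}(\gamma\lambda)^ir_{t+i}+\sum_{i=1}^lp_iU(s_{t+i}),$$

where $p_i=\gamma(1-\lambda)(\gamma\lambda)^{i-1}$ for $i<l$ and $p_l=\gamma(\gamma\lambda)^{l-1}$. These coefficients are nonnegative and sum to $1-(1-\gamma)H(1-(\gamma\lambda)^l)\le\rho$. This proves (P1), and Minkowski's inequality with stationarity proves (P2). For (P3), the $2m$ terms $\Delta_i(V)e_i$ in (2) are martingale differences, and $\|e_i\|_\infty\le H$. ∎

In particular, (P1) gives $\|g(c)\|_\infty\le2H+2\|c\|_1$ and $\|g(w)-g(c)\|_\infty\le2\|w-c\|_1$. Hence $\alpha\|q_t\|_\infty\le1/2$ in every sweep.

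**Lemma 3** Let $D(w)=\mathbb E\|g(w)-g(V)\|_\infty^2$. For all $w,v$, with $y=\|\Phi(w-v)\|$,

$$\|F(w)\|_\infty^2\le D(w)\le4\|f_w\|^2,\tag{7}$$

$$D(w)\le4\langle F(w),w-v\rangle+4\|f_v\|^2,\tag{8}$$

$$2\langle F(w),w-v\rangle\ge\|f_w\|^2-\|f_v\|^2+y^2-2\rho\|f_w\|y.\tag{9}$$

**Proof:** Draw $t$ uniformly from $\{0,\dots,m-1\}$. Put $X=f_w(s_t)$, $X'=f_v(s_t)$ and $Z=Y_t(\Phi w)-Y_t(V)$. The vector $g(w)-g(V)$ is the average of $\phi(s_t)(X-Z)$ over $t$, and its mean is $F(w)$. Therefore

$$\|F(w)\|_\infty^2\le D(w)\le\mathbb E(X-Z)^2,\qquad\langle F(w),w-v\rangle=\mathbb E(X-Z)(X-X').$$

By (P2), $\mathbb EZ^2\le\rho^2\mathbb EX^2$. This gives (7), and also

$$\mathbb E(X-Z)^2\le2\mathbb E(X-Z)X\le2\langle F(w),w-v\rangle+\tfrac12\mathbb E(X-Z)^2+2\|f_v\|^2,$$

which proves (8). For (9), use $2X(X-X')=X^2-X'^2+(X-X')^2$ and apply Cauchy–Schwarz to $\mathbb EZ(X-X')$. ∎

### 3.2 The Good Event

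We use three concentration inequalities. Here $\mathbb E_t$ denotes expectation given the past before step $t$.

- **(C1)** Suppose $l$ i.i.d. variables have variance at most $v$ and lie within $h$ of their mean. Their average is within $\sqrt{2vx/l}+hx/(3l)$ of the mean, with probability at least $1-2e^{-x}$. This is Bernstein's inequality [BLM13].
- **(C2)** If $X_t$ is adapted and $|X_t|\le1/2$, then $\sum_{t\le T}(X_t-\mathbb E_tX_t)\le\sum_{t\le T}X_t^2+L$ with probability at least $1-e^{-L}$.
- **(C3)** If $X_t\in[0,1]$ is adapted, then $\sum_{t\le T}X_t\le2\sum_{t\le T}\mathbb E_tX_t+L$ with probability at least $1-e^{-L}$.

The last two follow from Markov's inequality for exponential supermartingales, using $e^{x-x^2}\le1+x$ for $|x|\le1/2$ and $e^x\le1+2x$ for $x\in[0,1]$.

Within a stage, write

$$\nu^2=\max_i\mathbb Eg_i(c)^2,\qquad\xi=\hat F-F(c),\qquad\bar q_t=F(w_t)+\xi+\beta z_t.$$

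Expectations over a new block are always taken under the stationary law.

**Lemma 4** With probability at least $1-\delta$, all completed pilots and anchors satisfy

$$\nu^2\le\bar\nu^2\le3\nu^2+48G^2L^2/n,\qquad|\xi|_{(i)}\le\beta a_i/4\quad\text{for all }i,\tag{10}$$

and all completed sweeps satisfy, with $\eta=\alpha W+\zeta\beta$,

$$\mathrm{avg}\,\langle\bar q_t,w_t-v\rangle\le M(2\eta-\Gamma)+\|v-c\|_1(\Gamma+\eta)\quad\text{for all }v\in\mathbb R^d,\tag{11}$$

$$W\le2\,\mathrm{avg}\,\mathbb E_t\|q_t\|_\infty^2+\zeta\beta/(4\alpha).\tag{12}$$

**Proof:** Given the earlier blocks, the first kept state of a block has law within $2^{-\lfloor m/\tau\rfloor}\le e^{-L}$ of $\mu$ in total variation. At a cost of $ne^{-L}$ in probability, we may therefore treat the blocks as independent and stationary. We analyze each request conditionally on the past, which fixes its length.

*Pilots.* The variable $g_i(c)^2$ lies in $[0,G^2]$. If its mean is $v_i$, its variance is at most $G^2v_i$. By (C1), outside probability $2de^{-L}$,

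$$|\hat v_i-v_i|\le v_i/2+\tfrac{32}3G^2L^2/n\quad\text{for all }i.$$

This gives the first part of (10).

*Anchors.* Suppose $\nu\le\bar\nu$. For each power of two $l\le d$, put $x_l=2\log\frac{ed}{l\delta}+\log\frac n{n'}$. By (C1), the expected number of coordinates with

$$|\xi_i|>\nu\sqrt{2x_l/n'}+Gx_l/n'$$

is at most $2de^{-x_l}$. So $|\xi|_{(l)}$ exceeds this threshold with probability at most $2de^{-x_l}/l$. These probabilities sum over $l$ to at most $4e^{-2}\delta^2n'/n\le\delta n'/(2n)$.

For $l\le i<2l$, we have $x_l\le4a_i^2n/n'$ and $x_l\le2L$. Also $2GL\le\bar\nu\sqrt n$. Outside the exceptional event, it follows that

$$|\xi|_{(i)}\le\frac{\sqrt8\,\bar\nu\sqrt n\,a_i+2GL}{n'}\le\frac{\beta a_i}4.$$

The lengths of completed anchors sum to at most $n$ on every sample path. Their total failure probability is therefore at most $\delta/2$.

*Sweeps.* We have $\mathbb E_tq_t=\bar q_t$ and $L/(\alpha T)\le\zeta\beta$. Applying (C2) to $-\alpha\langle q_t,x_t\rangle$ and to each $\pm\alpha q_{t,i}$ gives

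$$\mathrm{avg}\,\langle\bar q_t-q_t,x_t\rangle\le\eta,\qquad\|\mathrm{avg}\,\bar q_t\|_\infty\le\Gamma+\eta.$$

By (4), $\mathrm{avg}\,\langle q_t,x_t\rangle\le\eta-\Gamma$. Since $w_t-v=Mx_t+(c-v)$, we obtain (11). Applying (C3) to $4\alpha^2\|q_t\|_\infty^2$ gives (12). A sweep thus fails with probability at most $(2d+2)e^{-L}$.

At most $n$ requests are completed, so the total failure probability is at most $(2d+3)ne^{-L}+\delta/2\le\delta$. ∎

This event does not depend on $u$, and we work on it from now on.

### 3.3 Accuracy of a Stage

Fix $u$ and an admissible pair $(K,b)$. Let $R_j=\|c_j-u\|_1$, and define

$$B(\beta)=\|f_u\|^2+\frac{K\beta^2}\chi+2b\beta,\qquad\Psi_\beta(w)=\chi\Big(\|f_w\|-\frac{\rho\beta\sqrt K}\chi\Big)_+^2+\frac\beta2\|w-u\|_1.$$

The function $\Psi_\beta$ is convex and nonnegative. Also $\beta^2\le B(\beta)$ and $B(2\beta)\le4B(\beta)$.

**Lemma 5** With $R_{-1}=0$, for $0\le j\le J$,

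$$\Psi_{\beta_j}(c_j)\le B(\beta_j)+\frac{\beta_j}8(R_{j-1}+\beta_j)\le3B(\beta_j).\tag{13}$$

**Proof:** Let $z\in\partial\Omega(w)$ and $y=\|\Phi(w-u)\|$, and let $\xi$ satisfy (10). Then $|\langle\xi,w-u\rangle|\le\frac\beta4\Omega(w-u)$, so (3) gives

$$2\langle\xi+\beta z,w-u\rangle\ge\frac\beta2\|w-u\|_1-2\beta\sqrt Ky-2b\beta.$$

Add (9) with $v=u$, minimize over $y$, and apply the identity

$$x^2-(\rho x+\beta\sqrt K)^2=\chi\big(x-\rho\beta\sqrt K/\chi\big)^2-K\beta^2/\chi$$

at $x=\|f_w\|$. The result is

$$2\langle F(w)+\xi+\beta z,w-u\rangle\ge\Psi_\beta(w)-B(\beta).\tag{14}$$

Since $\|F(0)\|_\infty\le\beta_0$, the vector $z=-F(0)/\beta_0$ belongs to $\partial\Omega(0)$. Taking $w=\xi=0$ in (14) proves the case $j=0$.

For $j\ge1$, write $R=R_{j-1}$. A sweep on which Algorithm 1 returns has $\eta\le2\zeta\beta$. By (11), (14) and convexity, its output satisfies

$$\tfrac12\big(\Psi_\beta(\bar w)-B(\beta)\big)\le M(4\zeta\beta-\Gamma)+R(\Gamma+2\zeta\beta).\tag{15}$$

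For the last call of the stage, the right side is at most $4\zeta\beta M+18\zeta\beta R$. If $M=\beta$, the first inequality of (13) follows.

Otherwise, apply (15) also to the call at radius $M/2$, and multiply it by $\omega$. Because $\omega\Gamma'=16\zeta\beta$ and $\omega<1$, the resulting right side is at most $-6\zeta\beta M+18\zeta\beta R$. The two terms involving $M$ have a negative sum. Adding the bounds and using convexity gives

$$\Psi_\beta(c_j)-B(\beta)\le72\zeta\beta R\le\beta R/8.$$

The second inequality of (13) follows by induction. The bound at $j-1$ gives $\beta_jR_{j-1}\le3B(2\beta_j)\le12B(\beta_j)$, and $1+\frac{12}8+\frac18\le3$. ∎

Consequently, whenever a stage begins with center $c$ and level $\beta$,

$$\|c-u\|_1\le12B(\beta)/\beta,\qquad\|f_c\|^2\le(\sqrt3+1)^2B(2\beta)/\chi\le30B(\beta)/\chi.\tag{16}$$

### 3.4 Length of a Stage

**Lemma 6** Let $X(\beta)=B(\beta)/(\chi\beta^2n)$. Apart from its pilot, a stage at level $\beta$ requests at most

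$$Cn\left(\frac{\sigma H}{\beta\sqrt{mn}}+\frac{L(H+\|u\|_1)}{\beta n}+\sqrt{X(\beta)}+L^2X(\beta)\right)\tag{17}$$

blocks. This count includes a final request that cannot be met.

**Proof:** Each request is determined by earlier, completed requests, to which Lemma 4 applies. Write $B=B(\beta)$ and $R=\|c-u\|_1$.

*The anchor.* By (P3) and (7), $\nu^2\le4\sigma^2H^2/m+8\|f_c\|^2$. By (16), $G\le2H+2\|u\|_1+24B/\beta$. Since $16\bar\nu\sqrt n/\beta\ge1$, we have $n'\le32\bar\nu\sqrt n/\beta$. Now (10) and (16) bound $n'$ by (17).

*The radii.* Suppose a call with $M\ge2R$ returns $\Gamma>16\zeta\beta$. The right side of (15) is then at most $-3\zeta\beta M$, while the left side is at least $-B/2$. Thus $M\le B/(6\zeta\beta)$. Together with (16), this shows that every radius tried is at most $CB/\beta$. A completed sweep has $M/\beta\le T\le n$, so at most $\log_2n+2\le2L$ radii are tried.

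*The step sizes.* Fix $M\ge\beta$, and let $\Theta=\|f_c\|^2+L\beta M$. Write

$$q_t=F(c)+\xi+\big(g(w_t)-g(V)\big)-\big(g(c)-g(V)\big)+\beta z_t.$$

By (7), $\mathbb E_t\|q_t\|_\infty^2\le C(D(w_t)+\Theta)$. Since $\|\xi+\beta z_t\|_\infty\le2\beta\sqrt L$, inequality (8) with $v=c$ gives

$$D(w_t)\le4\langle\bar q_t,w_t-c\rangle+C\Theta.$$

By (11) with $v=c$, $\mathrm{avg}\,\langle\bar q_t,w_t-c\rangle\le2M(\alpha W+\zeta\beta)$. Substituting into (12) yields, for a universal $C_1$,

$$W\le C_1\Theta+C_1M\alpha W+\zeta\beta/(4\alpha).$$

If $\alpha\le\zeta\beta/(4C_1\Theta)$, then $C_1M\alpha\le1/2$, and this inequality forces $\alpha W\le\zeta\beta$. Algorithm 1 then returns. The initial step size satisfies

$$1/\alpha\le4\|f_c\|+3\beta\sqrt L+4M\le C\Theta/\beta.$$

Hence every step size tried is at least $\beta/(C\Theta)$. The sweep lengths grow geometrically, so they total at most $CL\Theta/\beta^2$ at this radius. Summing over the doubling radii and using (16) gives $CL^2B/(\chi\beta^2)=CnL^2X(\beta)$. ∎

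**Proof of Theorem 1:** Let $\beta_*=C_2\chi\varepsilon$ and assume $N\ge C_2\Lambda K$, where $C_2$ is a large universal constant. Then $n\ge N/(6m)\ge8L$.

We first show that $\beta_J<2\beta_*$. Since $\beta_*\ge2H/N$, at most $\log_2N\le2L$ stages have $\beta_j\ge\beta_*$. Their pilots request at most $n/4+2L\le n/2$ blocks. Over these stages, $\sum_j1/\beta_j\le2/\beta_*$ and $X(\beta_j)\le X(\beta_*)$. The definition of $\varepsilon$ and the inequality $\chi\ge(1-\gamma)H/2$ give

$$\frac{\sigma H}{\beta_*\sqrt{mn}}\le\frac5{C_2},\qquad\frac{L(H+\|u\|_1)}{\beta_*n}\le\frac6{C_2},$$

$$L^3X(\beta_*)\le\frac{6\chi\Lambda}N\Big(\frac{\chi A^2}{\beta_*^2}+\frac K\chi+\frac{2b}{\beta_*}\Big)\le\frac{24}{C_2}.$$

By Lemma 6, the other requests of these stages total at most $Cn/\sqrt{C_2}$, which is at most $n/2$ for large $C_2$. The algorithm therefore completes all these stages, and $\beta_J<2\beta_*$.

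Next, multiply the first inequality of (13) by $\pi_j$ and sum over $j$. For $j\ge1$ we have $\pi_j\beta_j/8=\pi_{j-1}\beta_{j-1}/2$. Each term $R_{j-1}$ on the right therefore cancels against the $l_1$ part of the preceding $\Psi$. Moreover $\sum_j\pi_j\beta_j\le\frac43\beta_J$ and $\sum_j\pi_j\beta_j^2\le2\beta_J^2$. Dividing by $\chi$ leaves

$$\sum_j\pi_j\Big(\|f_{c_j}\|-\frac{\rho\beta_j\sqrt K}\chi\Big)_+^2\le A^2+3K\Big(\frac{\beta_J}\chi\Big)^2+3b\,\frac{\beta_J}\chi.$$

Finally, $\|V-\hat V\|\le\sum_j\pi_j\|f_{c_j}\|$. Jensen's inequality and $\beta_J/\chi<2C_2\varepsilon$ give (5). ∎

### 3.5 Sparse Output and Q-learning

The vector $\hat w$ may have many small entries. They can be removed by randomized truncation, a form of Maurey's sampling argument. Independently for each $i$ with $|\hat w_i|<\beta_J$, replace $\hat w_i$ by $\beta_J\,\mathrm{sign}(\hat w_i)$ with probability $|\hat w_i|/\beta_J$, and by zero otherwise. Call the result $\tilde w$.

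**Corollary 2** Suppose $V=\Phi u$ with $u$ $k$-sparse. Let $(K,0)$ be the pair from Lemma 1, and let $N\ge C\Lambda K$. On the event of Theorem 1, with expectation over the truncation,

$$\mathbb E\|\tilde w\|_0\le9K/\chi,\qquad\mathbb E\|V-\Phi\tilde w\|^2\le CK\varepsilon^2.$$

**Proof:** By (13), $R_j\le6K\beta_j/\chi$, so $\|\hat w-u\|_1\le8K\beta_J/\chi$. Thus

$$\mathbb E\|\tilde w\|_0=\sum_i\min(1,|\hat w_i|/\beta_J)\le k+8K/\chi\le9K/\chi.$$

The truncation errors are independent and centered. They add at most $\sum_i\mathrm{Var}(\tilde w_i)\le9K\beta_J^2/\chi\le CK\varepsilon^2$ to the squared error. ∎

For Q-learning, let $s_t$ be the state-action pair under a fixed behavior policy, and let $V$ be the optimal action-value function. Let $U^{\max}$ be the maximum of $U$ over the action component. In an optimal stopping problem, let $s_t$ be the uncontrolled chain and $V$ the continuation value. There $U^{\max}$ is the pointwise maximum of $U$ and a stopping payoff in $[-1,1]$.

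In both cases, set $H=1$, define $g$ by the first expression in (2), and use

$$Y_t(U)=r_t+\gamma U^{\max}(s_{t+1}),\qquad\sigma^2=\mathbb E_\mu(Y_0(V)-V(s_0))^2.$$

**Theorem 2** Suppose that some $\rho\in[0,1)$ satisfies

$$\gamma\|(\Phi w)^{\max}-V^{\max}\|\le\rho\|\Phi w-V\|\quad\text{for all }w.$$

Then Theorem 1 holds for this version of Algorithm 2, with $1-\rho$ in place of $1-\gamma$ in $\varepsilon$. For optimal stopping, the hypothesis always holds with $\rho=\gamma$.

**Proof:** A maximum is nonexpansive, which gives (P1) and the last assertion. The hypothesis is (P2). By the Bellman optimality equation, the $Y_t(V)-V(s_t)$ are martingale differences, which gives (P3). Lemmas 3–6 use only (P1)–(P3), and never the linearity of $F$. In the proof of Theorem 1, replace $\chi\ge(1-\gamma)H/2$ by $\chi\ge1-\rho$. ∎

The contraction for optimal stopping is due to [TVR99]. For general MDPs the hypothesis is restrictive, and it is similar in kind to the condition in [MMR08].

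## 4 Lower Bound: Discrete MDPs

**Theorem 3** Let $\gamma\in[\frac12,1)$, $k\ge2$, $d\ge64k$, $0<\sigma_0^2\le2/(1-\gamma)$ and $N\ge k^2\log(d/k)/(1-\gamma)$. There is a finite family of Markov reward processes, sharing a stationary distribution and orthonormal features, with the following properties.

1. Each member has $\sigma\le\sigma_0$ and admits $\tau=\lceil8/(1-\gamma)\rceil$. Its value function is $\Phi u$ for a $k$-sparse $u$ with $\|u\|_1\le1/(1-\gamma)$.
2. For every estimator based on a stationary trajectory of length $N$, some member satisfies, with probability at least $1/4$,
$$\|V-\hat V\|^2\ge\frac{\sigma_0^2\,k\log(d/k)}{C(1-\gamma)^2N}.$$

**Proof:** Put $p=1-\gamma$ and $\vartheta=\sigma_0\sqrt{p/8}\le1/2$. The states are $(y,x)\in\{\pm1\}\times\{\pm1\}^{d-1}$. The features are the $d$ coordinates, and the reward is $\vartheta y$.

A member is indexed by $v\in\mathbb R^{d-1}$ with $\|v\|_1\le1$. With probability $\gamma$, the state is unchanged. Otherwise it is *refreshed*: $x'$ is uniform, and independently $y'$ has mean $\langle v,x\rangle$.

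Refreshing preserves the uniform distribution, under which the features are orthonormal. After two refreshes, the state is exactly uniform. The second refresh has expected time $2/p$, so Markov's inequality gives the stated $\tau$. Substitution in the Bellman equation verifies that

$$V(y,x)=\frac\vartheta{1-\gamma^2}\Big(y+\frac\gamma{1+\gamma}\langle v,x\rangle\Big).$$

Hence $\|u\|_1\le2\vartheta/p\le1/p$. Since the reward is determined by the state,

$$\sigma^2\le\mathbb E(V(s_1)-V(s_0))^2\le4p\|V\|^2\le8\vartheta^2/p=\sigma_0^2.$$

Let $l=k-1$ and $q=\lfloor(d-1)/l\rfloor\ge64$. A Hamming ball of radius $l/2$ in $\{1,\dots,q\}^l$ contains at most $2^lq^{l/2}$ words. Greedy selection gives a code $\mathcal C$ with pairwise distances above $l/2$ and

$$|\mathcal C|\ge(q/4)^{l/2}\ge q^{l/3}\ge4.$$

Take $l$ disjoint groups of $q$ coordinates. Each codeword selects one coordinate from every group. Let $v$ equal $h$ on these coordinates and zero elsewhere, where $h^2=\log q/(12pN)$. The assumption on $N$ ensures $\|v\|_1\le1$. Distinct codewords give

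$$\|V-V'\|^2\ge\Big(\frac\vartheta{6p}\Big)^2lh^2=\frac{\sigma_0^2\,l\log q}{3456\,p^2N}.\tag{18}$$

Reveal the refresh times to the estimator. A sign with mean $a$ has Kullback–Leibler divergence at most $a^2$ from a uniform sign. By the chain rule, the law of the observations under $v$ has divergence from their law under $v=0$ at most

$$Np\,\mathbb E\langle v,x\rangle^2=Nplh^2\le\tfrac14\log|\mathcal C|.$$

By Fano's inequality, any rule for identifying the codeword errs with average probability at least $1-\frac14-\log2/\log|\mathcal C|\ge\frac14$. Apply this to the rule that selects the value function nearest to $\hat V$. When it errs, $\|V-\hat V\|^2$ is at least a quarter of the right side of (18). ∎

On this family $\kappa=1$. For fixed $\delta$ and large $N$, the bound (6) therefore matches Theorem 3 up to a universal constant, jointly in $\sigma_0$, $\gamma$, $k$, $d$ and $N$. At the largest noise level, the minimax squared error is of order $k\log(d/k)/((1-\gamma)^3N)$.

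## 5 Comparison of Error Bounds

The bound of [ML12] has no noise term, and such a term cannot be omitted. Consider two states with uniform transitions, one constant feature, and reward $\pm1$ according to the next state. Then $V=0$, and every term on the right of their bound vanishes. Their TD(0) update, with step size $\alpha$ and $\beta<1$, truncates one of two equally likely numbers at distance $2\alpha$. Its dead zone has width only $2\alpha\beta$, so the output is nonzero with probability at least $1/2$. Our proof does not rely on their theorem, and Theorem 1 makes no claim about their original iteration.

Lasso-TD [KN09, GLMH11] stores the sample and solves a regularized fixed-point problem. Its guarantee needs no mixing assumption because it is in-sample. Corollary 1 bounds the error under the stationary distribution and removes the factor $1/(1-\gamma)$ from the approximation error. It also improves the worst-case squared estimation error by a factor $1/(1-\gamma)$, and replaces $\log d$ by $\log(ed/k)$.

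Dantzig-LSTD [GSLG12] has a bound on the residual of the TD equations, for independent samples and an oracle penalty level. The batch methods of [HDL+21, ZSQW26] address off-policy evaluation, which Theorem 1 does not cover. The evaluation bounds of [HDL+21] assume a sparse transition kernel and a sample size quadratic in $k$.

Several of our ingredients have precedents. Restarted mirror descent gives fast rates for sparse stochastic minimization in [ANW12, IBJP22], with independent data and schedules that use the sparsity and curvature. Geometric decrease of the penalty appears in [XZ13], and parameter search with a computable certificate in [CH22]. Recentering comes from [JZ13]. Its use for TD in [LLP21] gives a mixing-free leading term in the realizable case, without sparsity. The factor $(1-\rho^2)^{-1/2}$ is classical for unregularized projected fixed points [TVR99, MPW20]. The rate $k\log(ed/k)$ for the sorted penalty in batch regression is proved in [BLT18]. First-order methods with dependent data are studied in [KLL20, FJL26].

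The contribution here is the linear-cost sparse oracle inequality for TD and Q-learning, together with its matching lower bound for policy evaluation. The cancellation in Lemma 5 allows the algorithm to adapt to the unknown radius without changing the approximation factor.

## 6 Summary and Future Work

Path-following mirror descent attains the minimax rate for sparse on-policy evaluation from one trajectory, at linear cost per transition. With full eligibility traces, its approximation factor tends to one. The results are theoretical, and the numerical constants in the algorithm have not been optimized for practical use.

Several questions remain. The algorithm needs an upper bound on the mixing time, although an overestimate affects only the sample-size threshold and the lower-order terms of (6). The lower bound uses orthonormal features and $N\ge k^2\log(d/k)/(1-\gamma)$, so it does not establish optimality in $\kappa$ or at smaller sample sizes. Extending Theorem 2 beyond its contraction hypothesis is a further direction.
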